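# SHARP THRESHOLDS FOR GLOBAL CONCAVITY IN DYNAMIC DISCRETE CHOICE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, in the worst case over models, when the value of a logit dynamic discrete choice model is concave in the conditional choice probabilities. The dynamics enter through one number $\rho\le\beta/(1-\beta)$, the discounted influence of a choice on future states. For $K$ actions and reward range $R$, put $W=R+\log(K-1)$. If $1/\rho\ge W^2+7$, the value is concave on the entire policy space, with no smoothness or monotonicity assumption. If $1/\rho<W^2+1$, concavity can fail. For every $\rho$, the value is concave within log-odds distance $\sqrt{4/(5\rho)}$ of the optimal policy, and the best possible radius is asymptotic to $\rho^{-1/2}$. We also show that the Lipschitz condition of Feng, Khmelnitskaya and Nekipelov does not imply concavity, and we give one that does. As a consequence, projected natural policy gradient converges linearly to the best policy in convex policy classes inside these regions, at a rate independent of the state space and the initial distribution.

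## 1 INTRODUCTION

In the dynamic discrete choice model of Rust (1987), an agent repeatedly picks one of finitely many options. Her payoff depends on a Markov state and on shocks that the econometrician does not see. Her behavior is described by conditional choice probabilities (Hotz and Miller, 1993). If her value is concave in these probabilities, local adjustment leads her to the best policy. This remains true under any convex restriction on her behavior, such as ignoring part of the state.

Feng, Khmelnitskaya and Nekipelov (2020), henceforth FKN, proposed this route to global convergence. Their main result (Theorem 4.2; all our references are to the anonymous review version) asserts concavity on a set of Lipschitz policies. It assumes two actions, a scalar state, monotonicity, and small Lipschitz constants. Their argument examines the second derivative in a single direction, the one that shifts the choice probability equally in all states. We show that concavity can fail in other directions under their hypotheses.

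Most work on policy gradient avoids concavity. With logit shocks the model is an entropy-regularized Markov decision process, for which global linear convergence is known (Mei et al., 2020; Cen et al., 2022; Chen et al., 2026). Guarantees for restricted policy classes assume closure or approximation conditions (Agarwal et al., 2021; Bhandari and Russo, 2024), or assume gradient dominance directly (Sherman et al., 2025). The value is concave in the occupancy measure (Neu et al., 2017), but convex restrictions on policies need not be convex in those coordinates.

Less is known about concavity in the policy itself. Cen and Chi (2023) remark that it generally requires very strong regularization. Zhang et al. (2026, Lemma 26) prove it under strong regularization in a finite average-reward network model, for policies bounded away from zero. Müller and Cayci (2024) give an example in which the discounted relative entropy is not convex in the policy. We know of no earlier matching upper and lower bounds.

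Our main result, Theorem 4.3, locates the critical value of $1/\rho$ for concavity over **all** policies in an interval of length six. It covers every discount factor, reward range and number of actions, on general state spaces. With two actions and unrestricted transitions it reads:

$$\beta\le\frac1{R^2+8}\ \Rightarrow\ \text{every model is concave},\qquad \beta>\frac1{R^2+2}\ \Rightarrow\ \text{some model is not}.$$

In particular, for $\beta>1/2$ no amount of payoff noise guarantees global concavity. When choices have weak influence and the state mixes, the theorem gives concavity for all $\beta<1$ at once. Beyond the threshold, Theorem 3.1 gives the asymptotically exact radius of concavity around the optimum. Theorem 4.4 turns both results into convergence rates without closure or gradient dominance assumptions.

## 2 PRELIMINARIES

This section sets up the model, its representation by choice probabilities, and the policy gradient.

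### 2.1 MARKOV DECISION PROCESS

A model has a standard Borel state space $\mathcal S$, actions $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$, a measurable reward $r(s,a)$, a transition kernel $p(\cdot|s,a)$, and a discount factor $\beta\in(0,1)$. Write $\operatorname{osc}f=\sup f-\inf f$, write $\operatorname{osc}_a$ for oscillation over actions, and let $Pf(s,a)=\int f\,dp(\cdot|s,a)$.

**Assumption 2.1.** *The reward satisfies $\operatorname{osc}r\le R<\infty$. The additive choice-specific shocks are independent, centered Type I Extreme Value variables of unit scale.*

Other shock scales are covered by dividing $r$ by the scale.

**Definition 2.1.** *Let $0<\alpha\le\kappa\le1$. A model is an $(\alpha,\kappa)$-model if, for some probability measure $\nu$ and all $s,a,a'$ and measurable $E$,*

$$|p(E|s,a)-p(E|s,a')|\le\alpha,\qquad p(E|s,a)\ge(1-\kappa)\nu(E).$$

*The associated* influence *is*

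$$\rho=\frac{\beta\alpha}{1-\beta\kappa}.$$

Here $\alpha$ bounds the effect of a choice on the next state, and $\kappa$ bounds the persistence of that effect. **Every model is a $(1,1)$-model**, with $\rho=\beta/(1-\beta)$. For bounded $f$, the definition gives

$$\operatorname{osc}_aPf(s,a)\le\alpha\operatorname{osc}f,\qquad \operatorname{osc}Pf\le\kappa\operatorname{osc}f.\tag{1}$$

### 2.2 CONDITIONAL CHOICE PROBABILITY REPRESENTATION

A policy is a measurable family of probability vectors $\delta(\cdot|s)$. Averaging over the shocks gives the value

$$V_\delta(s)=\mathbf E^\delta_s\sum_{n\ge0}\beta^n\sum_a\delta(a|s_n)\big(r(s_n,a)-\log\delta(a|s_n)\big),\tag{2}$$

with $0\log0=0$. The optimal value is the unique bounded solution of $V^*=\log\sum_a e^{r+\beta PV^*}$, and the optimal policy is $\delta^*=e^{r+\beta PV^*-V^*}$ (Rust, 1987). The myopic policy is $\bar\delta\propto e^r$.

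We say that *the value is concave* on a convex set of policies if $\delta\mapsto V_\delta(s)$ is concave on that set for every $s$.

### 2.3 POLICY GRADIENT

Fix any initial distribution $\mu$, possibly a point mass. Put

$$J(\delta)=\int V_\delta\,d\mu,\qquad\Lambda_\delta(f)=\mathbf E^\delta_\mu\sum_{n\ge0}\beta^nf(s_n).$$

A *direction* at $\delta$ is a function $h=\delta u$, where $u(s,a)$ is bounded and measurable and $\sum_a\delta u=0$ in every state. Its Fisher seminorm is defined by

$$\|h\|_\delta^2=\Lambda_\delta\Big(\sum_a\delta u^2\Big).$$

We write $J'(\delta)[h]$ and $J''(\delta)[h]$ for the first two derivatives of $J(\delta+\tau h)$ at $\tau=0$. The first is the usual policy gradient, $\Lambda_\delta\big(\sum_ah\,(r+\beta PV_\delta-\log\delta)\big)$.

## 3 WARM-UP: THE RADIUS OF CONCAVITY AROUND THE OPTIMAL POLICY

We introduce the technique on a result that needs no restriction on the model. Let

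$$\mathcal B(t)=\Big\{\delta>0:\ \operatorname{osc}_a\log\frac{\delta(a|s)}{\delta^*(a|s)}\le t\ \text{ for all }s\Big\}.$$

These are the policies whose log-odds are within $t$ of the optimal log-odds. The set is convex, because its constraints are the linear inequalities $\delta(a|s)/\delta^*(a|s)\le e^t\delta(a'|s)/\delta^*(a'|s)$. Put $\omega(t)=\min\{t/12,\,1/4,\,2/t\}$, with $\omega(0)=0$.

**Theorem 3.1.** *Fix $K,\beta,\alpha,\kappa$.*

1. *If $\rho t^2(1+\omega(t))\le1$, the value of every $(\alpha,\kappa)$-model is concave on $\mathcal B(t)$.*
2. *If $\rho t^2>1$, the value of some finite $(\alpha,\kappa)$-model is not concave on $\mathcal B(t)$.*

*Hence the largest radius $t^*$ valid for all such models satisfies $\sqrt{4/5}\le t^*\sqrt\rho\le1$, and $t^*\sqrt\rho\to1$ both as $\rho\to0$ and as $\rho\to\infty$.*

These bounds do not involve the rewards or the numbers of states and actions. We outline the argument here and give the proofs in Appendix A.

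Adding $\beta P\Phi-\Phi$ to the reward, for a bounded measurable $\Phi$, changes the value by an amount independent of the policy (Ng et al., 1999). We may therefore choose $\Phi$ to suit the estimate. For actions with $\delta(a|s)>0$, define

$$X=r+\beta P\Phi-\Phi-\log\delta.$$

Let $F(s)$ and $v(s)$ be the mean and variance of $X(s,\cdot)$ under $\delta(\cdot|s)$, and set

$$\theta(\delta)=\rho\,\inf_\Phi\Big\{\sup_s\big(4v(s)+2F(s)\big)-2\inf_sF(s)\Big\}.\tag{3}$$

**Lemma 3.2.** *For every initial distribution, policy $\delta$ and direction $h$,*

$$-\Big(\frac32+\theta(\delta)\Big)\|h\|_\delta^2\ \le\ J''(\delta)[h]\ \le\ -\frac{1-\theta(\delta)}2\,\|h\|_\delta^2.$$

*The value is concave on every convex set of policies on which $\theta\le1$.*

The entropy in (2) contributes $-\|h\|_\delta^2$ to the second derivative. The remaining terms involve the score of the state path. That score is a martingale, and its discounted second moment is at most $\rho\|h\|^2_\delta$. Taking $\Phi=V^*$ gives the first part of Theorem 3.1.

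The second part uses a model whose state records past choices.

**Lemma 3.3.** *Let $r\in\mathbb R^K$, let $d$ be a positive probability vector, and let $\sigma^2=\operatorname{Var}_d(r-\log d)$. Suppose $4\rho\sigma^2>1$. Then some finite $(\alpha,\kappa)$-model with reward vector $r$ in every state has an initial state and a direction $h$ at the constant policy $d$ such that $J''(d)[h]>0$.*

For constant rewards and policies, $\Phi=0$ gives $\theta(d)\le4\rho\sigma^2$. The cutoff $\theta\le1$ in Lemma 3.2 is therefore exact for every $\beta,\alpha,\kappa$.

## 4 GLOBAL CONCAVITY OF THE VALUE FUNCTION

We first revisit Lipschitz models, then state the main result and its algorithmic consequence. The proofs are in Appendix B.

### 4.1 LIPSCHITZ MARKOV DECISION PROCESS

Suppose $\mathcal S$ is a Polish metric space, and let $\mathcal K$ be the Kantorovich distance. A model is $(L_r,L_p)$-Lipschitz if each $r(\cdot,a)$ is $L_r$-Lipschitz and

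$$\mathcal K\big(p(\cdot|s,a),p(\cdot|s',a')\big)\le L_p\big(\operatorname{dist}(s,s')+\mathbb 1\{a\ne a'\}\big).$$

FKN take a compact interval of states and two actions, with $r(s,0)=0$ and $r(s,1)\in[R_{\min},R_{\max}]$. They assume that $V^*$ is nondecreasing, that $p(\cdot|s,1)$ stochastically dominates $p(\cdot|s,0)$, and that

$$2\beta L_p<1,\qquad\frac{2\beta L_p}{1-2\beta L_p}\Big(2L_r+\frac{4\beta R_{\max}L_p}{1-\beta}\Big)\le\frac{(e^{R_{\min}}+1)^2}{e^{R_{\min}}}.\tag{4}$$

Their policies satisfy $\delta(0|s)\le\bar\delta(0|s)$ and have log-odds with Lipschitz constant at most $L_r+2\beta R_{\max}L_p/(1-\beta)$.

**Proposition 4.1.** *For every $\beta\in[3/5,1)$, some model satisfies all these hypotheses while its value is not concave on this policy set.*

The quantity that FKN denote $D^2V_\delta$ is the second derivative along $h(s,0)\equiv1$. The proposition makes no claim about its sign. It concerns concavity on the policy set, which is the property a convergence proof needs.

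### 4.2 LOCATION OF THE OPTIMAL POLICY

A correct statement of the same kind follows from Theorem 3.1. Consider the convex set

$$\Delta(t)=\{\delta>0:\ \operatorname{osc}_a(\log\delta(a|s)-r(s,a))\le t\text{ for all }s\},$$

which an agent can describe without solving the model.

**Corollary 4.2.** *Let $t_0=\rho R$. For an $(L_r,L_p)$-Lipschitz model with $\beta L_p<1$, one may instead take $t_0=\beta L_pL_r/(1-\beta L_p)$. Then $\Delta(t_0)$ contains $\bar\delta$ and $\delta^*$, and $\theta\le5\rho t_0^2$ on $\Delta(t_0)$.*

*In particular, with the second choice of $t_0$, the value is concave on $\Delta(t_0)$ whenever*

$$5\beta^3L_p^2L_r^2\le(1-\beta)(1-\beta L_p)^2.\tag{5}$$

*This conclusion is false if $5$ is replaced by any constant below $1$.*

The corollary needs no monotonicity, no Lipschitz restriction on policies, and no restriction on the state dimension or the number of actions.

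### 4.3 CONCAVITY OF THE VALUE FUNCTION WITH RESPECT TO ALL POLICIES

Our main result removes the restriction on policies altogether.

**Theorem 4.3.** *Fix $K,R,\beta,\alpha,\kappa$, and let $W=R+\log(K-1)$.*

1. *If $\rho(W^2+7)\le1$, the value of every $(\alpha,\kappa)$-model with reward range at most $R$ is concave on the set of all policies. Moreover, $\theta(\delta)\le\rho(W^2+13/2)<1$ for every $\delta$.*
2. *If $\rho(W^2+1)>1$, some finite $(\alpha,\kappa)$-model with reward range at most $R$ has a value that is not concave.*

Condition (4) forces $L_p\to0$ as $\beta\to1$ when $R_{\max}>0$. By contrast, if $\alpha(W^2+7)\le1-\kappa$, Theorem 4.3 applies at every discount factor.

### 4.4 THE RATE OF GLOBAL CONVERGENCE OF THE POLICY GRADIENT ALGORITHM

Let $\mathcal C$ be a convex class of positive policies. It need not contain $\delta^*$. The projected form of natural policy gradient (Kakade, 2001), with step size $\eta$, maximizes over $\mathcal C$ the function

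$$q_k(\delta)=J'(\delta^{(k)})[\delta-\delta^{(k)}]-\frac1{2\eta}\|\delta-\delta^{(k)}\|^2_{\delta^{(k)}}.$$

We assume exact gradients and allow any $\delta^{(k+1)}\in\mathcal C$ with $q_k(\delta^{(k+1)})\ge\frac12\sup_{\mathcal C}q_k$.

**Theorem 4.4.** *Suppose $\theta\le\theta_0<1$ on $\mathcal C$, and $|\log(\delta/\delta')|\le D$ pointwise for all $\delta,\delta'\in\mathcal C$. Put $\Gamma=e^{2D(1+\sqrt\rho)}$. For every initial distribution, every $\delta^{(0)}\in\mathcal C$ and every $0<\eta\le2/(5\Gamma)$,*

$$\sup_{\mathcal C}J-J(\delta^{(k)})\le\Big(1-\frac{\eta(1-\theta_0)}{4\Gamma}\Big)^k\Big(\sup_{\mathcal C}J-J(\delta^{(0)})\Big).$$

Under the first part of Theorem 4.3, this covers every convex class with finite $D$.

In an arbitrary model, take any convex $\mathcal C\subset\mathcal B(t)$ with $t=1/(4+4\sqrt\rho)$. By (9) below we may use $D=2t$, $\Gamma=e$ and $\theta_0=5/64$. The step $\eta=2/(5e)$ then gives the rate $(80/81)^k$.

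Past the thresholds, convergence to the best policy in the class can fail.

**Proposition 4.5.** *Under the hypothesis of the second part of Theorem 3.1 or of Theorem 4.3, there are a model of the stated kind, an initial distribution, and a line segment $\mathcal C$ of positive policies in the relevant policy set with the following property. For every $\eta>0$, the iteration started at a certain suboptimal point of $\mathcal C$ never moves.*

## 5 APPLICATION

Consider the bus engine model of Rust (1987) at $\beta=0.99$, the benchmark used by FKN. Without using its transition structure, we have $\rho=99$. Theorem 3.1 gives concavity on $\mathcal B(0.1)$ for all cost parameters and every mileage grid. No theorem covering all models at this discount factor can reach radius $0.1006$. The global condition of Theorem 4.3 does not hold at $\rho=99$. Our lower bounds are worst-case statements, so they do not decide global concavity for this particular model.

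The global condition suits models with weak state dependence. Suppose a consumer makes a binary choice with $R=2$, and her state is redrawn from a fixed distribution with probability $1/2$ each period. Then $\rho\le2\alpha$. If a purchase changes the law of the next state by at most $1/22$ in total variation, her value is concave on all policies for every $\beta<1$.

## APPENDIX

## A OMITTED PROOFS IN SECTION 3

### A.1 PROOF OF LEMMA 3.2

We use three classical tools: splitting off a common part of the kernel, likelihood-ratio differentiation (Williams, 1992), and the bound on $\chi^2$ contraction by total variation (Cohen et al., 1993). Milosevic et al. (2026) use a related contraction to prove a smoothness bound.

Fix a direction $h=\delta u$. Put $\delta_\tau=\delta(1+\tau u)$, $I(s)=\sum_a\delta u^2$ and $U=\Lambda_\delta(I)=\|h\|_\delta^2$.

**Step 1: splitting the kernel.** Write $p=(1-\kappa)\nu+\kappa\hat p$ and $b=\beta\kappa$. At a given state, the laws $\hat p(\cdot|s,a)$ differ by at most $\alpha/\kappa$ in total variation.

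For any policy $\pi$, let $P_\pi$ and $\hat P_\pi$ be the state kernels induced by $p$ and $\hat p$. For bounded $f$, let $g=\sum_nb^n\hat P_\pi^nf$. Then

$$\sum_n\beta^nP_\pi^nf=g+\frac{\beta-b}{1-\beta}\int g\,d\nu,$$

because applying $\mathrm{Id}-\beta P_\pi$ to either side gives $f$. Hence $\Lambda_\pi(f)=\int g\,d\hat\mu$, where the finite measure $\hat\mu=\mu+\frac{\beta-b}{1-\beta}\nu$ does not depend on $\pi$.

Run the chain $(s_n)$ with kernel $\hat P_\delta$. For a process $(Y_n)$, define

$$\langle Y\rangle=\int\hat{\mathbf E}_s\sum_{n\ge0}b^nY_n\ \hat\mu(ds).$$

A function $f$ of the state is read as the process $f(s_n)$, so $\langle f\rangle=\Lambda_\delta(f)$.

**Step 2: the score of one transition.** Let $\phi_a(s,s')$ be a jointly measurable density of $\hat p(\cdot|s,a)$ with respect to $\sum_{a'}\hat p(\cdot|s,a')$. With $0/0=0$, set

$$w(s,s')=\frac{\sum_a\delta u\,\phi_a}{\sum_a\delta\,\phi_a}.$$

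This is the conditional mean of $u(s,a)$ given $s$ and $s'$. We have $|w|\le\|u\|_\infty$, $\hat{\mathbf E}[w|s]=0$, and

$$\hat P_{\delta_\tau}(ds'|s)=(1+\tau w)\hat P_\delta(ds'|s).$$

We claim that

$$\hat{\mathbf E}[w^2|s]\le(\alpha/\kappa)I(s).\tag{6}$$

Fix $s$, and consider the operator $Tf=\hat{\mathbf E}\big[\hat{\mathbf E}[f(a)|s']\,\big|\,a\big]$ on $L^2(\delta(\cdot|s))$. It is self-adjoint and positive semidefinite, and it preserves means. The inner expectation does not increase oscillation, and the outer one multiplies it by at most $\alpha/\kappa$. A nonzero mean-zero eigenfunction has positive oscillation, so its eigenvalue is at most $\alpha/\kappa$. Since $\hat{\mathbf E}[w^2|s]=\sum_a\delta\,u\,Tu$, (6) follows.

**Step 3: the score of the path.** Put

$$w_j=w(s_j,s_{j+1}),\qquad M_n=\sum_{j<n}w_j,\qquad Z_n=\sum_{j<n}w_j^2.$$

The $w_j$ are martingale differences. By orthogonality and (6),

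$$\langle M^2\rangle=\langle Z\rangle=\frac b{1-b}\langle w^2\rangle\le\frac{b}{1-b}\cdot\frac\alpha\kappa\,U=\rho U.\tag{7}$$

Let $f_\tau(s)$ be analytic in $\tau$ and uniformly bounded on a complex disc about $0$. For small real $\tau$,

$$\Lambda_{\delta_\tau}(f_\tau)=\Big\langle f_\tau(s_n)\prod_{j<n}(1+\tau w_j)\Big\rangle.$$

The series converges uniformly on a closed disc on which $b(1+|\tau|\|u\|_\infty)<1$. It is therefore analytic and can be differentiated termwise. Its first two derivatives at $0$ are

$$\langle f'+Mf\rangle\qquad\text{and}\qquad\langle f''+2Mf'+(M^2-Z)f\rangle.\tag{8}$$

**Step 4: the second derivative.** Fix $\Phi$. Telescoping gives $J(\delta_\tau)=\int\Phi\,d\mu+\Lambda_{\delta_\tau}(F_\tau)$, where

$$F_\tau=\sum_a\delta(1+\tau u)\big(X-\log(1+\tau u)\big).$$

This family meets the conditions of Step 3, because $\delta\log\delta$ is bounded. At $\tau=0$ it equals $F$, and its derivatives are $F'=\sum_a\delta uX$ and $F''=-I$. By (8),

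$$J''(\delta)[h]=-U+2\langle MF'\rangle+\langle(M^2-Z)F\rangle.$$

Since $u$ is centered, $|F'|\le\sqrt{vI}$. Thus $2|MF'|\le I/2+2vM^2$. Also $\langle ZF\rangle\ge(\inf F)\langle M^2\rangle$, by (7) and $Z\ge0$.

Let $A_\Phi\ge0$ denote the expression in braces in (3). We obtain

$$J''(\delta)[h]\le-\frac U2+\big\langle M^2(2v+F-\inf F)\big\rangle\le-\frac U2+\frac{\rho A_\Phi}2U.$$

For the lower bound, note that $A_\Phi\ge4\sup v$ and $A_\Phi\ge2\operatorname{osc}F$. Therefore

$$J''(\delta)[h]\ge-\frac{3U}2-(2\sup v+\operatorname{osc}F)\langle M^2\rangle\ge-\frac{3U}2-\rho A_\Phi U.$$

Taking the infimum over $\Phi$ proves both inequalities.

**Step 5: concavity.** Consider a segment $\pi_\tau=(1-\tau)\pi_0+\tau\pi_1$ on which $\theta\le1$. For $0<\tau<1$ we have $|\pi_1-\pi_0|\le\pi_\tau/\min\{\tau,1-\tau\}$, so $\pi_1-\pi_0$ is a direction at $\pi_\tau$. Hence $J(\pi_\tau)$ has nonpositive second derivative on $(0,1)$.

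It is also continuous on $[0,1]$, because the one-period payoff is continuous in $\tau$ in supremum norm and the state kernel is continuous in operator norm. So it is concave. Taking $\mu$ to be a point mass completes the proof. ∎

### A.2 PROOF OF LEMMA 3.3

The states are the words over $\mathcal A$ of length at most $N$, together with an absorbing state $\partial$. From a word $x$ of length less than $N$, action $a$ leads

- to $xa$ with probability $\alpha$,
- to $x$ with probability $\kappa-\alpha$,
- to $\partial$ with probability $1-\kappa$.

A word of length $N$ stays put with probability $\kappa$ and otherwise moves to $\partial$. This is an $(\alpha,\kappa)$-model, with $\nu$ the point mass at $\partial$. Start at the empty word.

Let $\xi\in\mathbb R^K$ be $r-\log d$, standardized to mean $0$ and variance $1$ under $d$. Put $c=\rho^{-1/2}$ and $\psi(x)=\prod_i(1+c\xi_{x_i})$. Define $u(x,a)=c\,\psi(x)\xi_a$ for $|x|<N$, and $u=0$ elsewhere. Let $h=du$ and $\delta_\tau=d+\tau h$.

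Write $\pi_\tau(x)=\prod_i\delta_\tau(x_i|x_1\cdots x_{i-1})$. Since $u(x,a)=\psi(xa)-\psi(x)$, telescoping gives

$$\pi_\tau(x)=\pi_0(x)\big(1+\tau(\psi(x)-1)+O(\tau^2)\big).$$

The discounted occupancy of a word $x$ of length $j<N$ is $H\gamma^j\pi_\tau(x)$, where

$$H=\frac1{1-\beta(\kappa-\alpha)},\qquad\gamma=\beta\alpha H=\frac\rho{1+\rho}.$$

At $\tau=0$ the one-period payoff is the same in every state. Under $\delta_\tau$ it changes only at words of length less than $N$, where it increases by

$$\tau c\sigma\psi(x)-\tfrac12\tau^2c^2\psi(x)^2+O(\tau^3).$$

Under $\pi_0$ on words of length $j$, we have $\mathbf E\psi=1$ and $\mathbf E\psi^2=(1+c^2)^j=\gamma^{-j}$. Therefore

$$J''(d)[h]=H\sum_{j<N}\gamma^j\big(2c\sigma(\gamma^{-j}-1)-c^2\gamma^{-j}\big)\ge H\Big(Nc(2\sigma-c)-\frac{2c\sigma}{1-\gamma}\Big).$$

The hypothesis says that $2\sigma>c$, so this is positive for large $N$. ∎

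### A.3 PROOF OF THEOREM 3.1

**Part 1.** Take $\delta\in\mathcal B(t)$ and $\Phi=V^*$. Then $X=-\ell$, where $\ell=\log(\delta/\delta^*)$. Thus $F=-G$, where $G=\mathbf E_\delta\ell\ge0$ is the relative entropy at the given state.

We have $\operatorname{osc}_a\ell\le t$ and $\mathbf E_\delta e^{-\ell}=1$. It follows that $|\ell|\le t$, $v\le t^2/4$ and $G\le t$. Hoeffding's lemma also gives $G=\log\mathbf E_\delta e^{-(\ell-G)}\le t^2/8$. Hence

$$\sup(4v-2G)+2\sup G\le t^2+\min\{t^2/4,\,2t\}.$$

When $t\le3$, the inequality $e^{-x}\ge1-x+x^2/2-x^3/6$ gives

$$G=\mathbf E_\delta[e^{-\ell}-1+\ell]\ge(1/2-t/6)\,v.$$

The same expression is then at most $(3+t/3)t^2/4+t^2/4=t^2(1+t/12)$. When $t>3$, the term $t/12$ does not attain the minimum defining $\omega$. So, for every $\delta\in\mathcal B(t)$,

$$|\log(\delta/\delta^*)|\le t,\qquad\theta(\delta)\le\rho t^2(1+\omega(t))\le\tfrac54\rho t^2.\tag{9}$$

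Lemma 3.2 now gives concavity.

**Part 2.** Choose $t'\in(0,t)$ with $\rho t'^2>1$. Let $d_0=1/2$ and $d_a=1/(2(K-1))$ for $a\ne0$. Let $r_a=\log d_a+t'\mathbb 1\{a\ne0\}$. Then $4\sigma^2=t'^2$, so Lemma 3.3 applies.

Rewards in that model do not depend on the state. Hence $V^*$ is constant, $\delta^*\propto e^r$, and $\operatorname{osc}_a\log(d/\delta^*)=t'<t$. A short segment through $d$ in the direction of positive curvature therefore lies in $\mathcal B(t)$.

The claims about $t^*$ follow because $\omega\le1/4$, and $\omega(t)\to0$ as $t\to0$ or $t\to\infty$. ∎

## B OMITTED PROOFS IN SECTION 4

### B.1 PROOF OF PROPOSITION 4.1

We first embed the model of Appendix A.2, with $K=2$ and $\alpha=\kappa=1$, in an interval. Let $\mathcal S=[0,1]$ and $0<\varepsilon\le1/2$. Action $a$ moves $s$ to $f_a(s)=\varepsilon(s/2+a)$, and rewards do not depend on the state. This model is $(0,\varepsilon)$-Lipschitz. Stochastic dominance holds, and $V^*$ is constant.

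Let $s_x$ be the state reached from $1$ by the word $x$. Let $E_N$ be the compact set of states reachable from $[0,1]$ in $N$ steps. The maps $f_0,f_1$ are injective, and their images are disjoint and omit $1$. Undoing the maps one at a time shows that the points $s_x$ with $|x|<N$ are distinct and lie outside $E_N$.

There is therefore a Lipschitz function equal to $\psi(x)$ at each such $s_x$ and equal to zero on $E_N$. Use it in place of $\psi$ to define $u$. Starting from $1$, all states from time $N$ onward lie in $E_N$. The computation in Appendix A.2 thus applies unchanged. When $4\rho\sigma^2>1$, it gives positive curvature along a Lipschitz direction $h$.

Now take $r=(0,1)$ and $d_0=1/(1+e^3)$. Then

$$4\sigma^2=\frac{16e^3}{(1+e^3)^2}>\frac23,\qquad\rho=\frac\beta{1-\beta}\ge\frac32,$$

so $4\rho\sigma^2>1$. With $R_{\min}=R_{\max}=1$, condition (4) holds for small $\varepsilon$. We have $d_0<\bar\delta(0|s)=1/(1+e)$, and the log-odds of $d+\tau h$ have Lipschitz constant $O(|\tau|)$. So $d+\tau h$ belongs to the policy set of FKN for small $|\tau|$. For small $\tau>0$,

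$$V_{d+\tau h}(1)+V_{d-\tau h}(1)>2V_d(1).$$

If transition densities are required, add independent noise, uniform on $[0,\zeta]$ with $\zeta<1/4$, to each transition. All hypotheses are preserved. The three policies are continuous in the state, so their values converge to the noiseless values as $\zeta\to0$. The strict inequality therefore persists for small $\zeta$. ∎

### B.2 PROOF OF COROLLARY 4.2

The Bellman equation and (1) give $\operatorname{osc}V^*\le R+\beta\kappa\operatorname{osc}V^*$. Applying (1) again yields $\operatorname{osc}_a\beta PV^*\le\rho R$.

In the Lipschitz case, the Bellman operator maps bounded $L$-Lipschitz functions to $(L_r+\beta L_pL)$-Lipschitz functions. Iterating from zero shows that $V^*$ has Lipschitz constant at most $L_r/(1-\beta L_p)$. Hence $\operatorname{osc}_a\beta PV^*\le\beta L_pL_r/(1-\beta L_p)$.

Since $\log\delta^*-r=\beta PV^*-V^*$, either choice of $t_0$ gives $\delta^*\in\Delta(t_0)$. Clearly $\bar\delta\in\Delta(t_0)$. The triangle inequality gives $\Delta(t_0)\subset\mathcal B(2t_0)$, and (9) gives $\theta\le5\rho t_0^2$. For $\rho=\beta/(1-\beta)$ and the Lipschitz choice of $t_0$, the condition $5\rho t_0^2\le1$ is (5).

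For the last claim, keep these choices and take any $L_r,L_p$ with $\rho t_0^2>1$. Choose $t'\in(0,t_0)$ with $\rho t'^2>1$. Use the embedding of Appendix B.1 with $\varepsilon\le L_p$, $r=(0,t')$ and $d=(1/2,1/2)$. The model is $(L_r,L_p)$-Lipschitz, and its value has positive curvature on a segment in $\Delta(t_0)$. ∎

### B.3 PROOF OF THEOREM 4.3

We need a variance bound. The case $q=0$, and the reduction to two values, are due to Reeb and Wolf (2015).

**Lemma B.1.** *For every $q\in\mathbb R^K$ and every probability vector $d$,*

$$4\operatorname{Var}_d(q-\log d)\le\big(\operatorname{osc}q+\log(K-1)\big)^2+4.$$

*Proof.* The variance is continuous on the simplex, so we may take $d$ to be a maximizer. On its support let $X_a=q_a-\log d_a$, with mean $\bar X$. The Lagrange condition says that $X_a^2-2X_a-2\bar X(X_a-1)$ is constant on the support. Thus $X$ takes at most two values. If it takes only one, the variance is zero.

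Otherwise the support splits into two groups, with masses $z$ and $1-z$. Let $S_1,S_2$ be the sums of $e^{q_a}$ over the groups. The two values of $X$ are $\log(S_1/z)$ and $\log(S_2/(1-z))$.

Put $w=\operatorname{osc}q+\log(K-1)$ and $y=\log((1-z)/z)$. Then $|\log(S_1/S_2)|\le w$ and $4z(1-z)=\cosh^{-2}(y/2)$. By Cauchy–Schwarz,

$$4\operatorname{Var}_dX\le\frac{(w+|y|)^2}{\cosh^2(y/2)}\le(w^2+4)\frac{1+y^2/4}{\cosh^2(y/2)}\le w^2+4.\qquad∎$$

**Part 1.** Fix any policy $\delta$ and choose $\Phi=V_\delta$. The Bellman equation for $\delta$ gives $F\equiv0$, so $\theta(\delta)\le4\rho\sup v$. Here $v=\operatorname{Var}_\delta(Q-\log\delta)$, with $Q=r+\beta PV_\delta$.

The one-period payoff has oscillation at most $R+\log K\le W+0.7$. By (1),

$$\operatorname{osc}V_\delta\le\frac{W+0.7}{1-\beta\kappa},\qquad\operatorname{osc}_aQ\le R+\rho(W+0.7).$$

Lemma B.1 gives

$$4v\le W^2+2\rho W(W+0.7)+\rho^2(W+0.7)^2+4.$$

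We have $W(W+0.7)\le\frac98W^2+0.98\le\frac98(W^2+7)$, and $W+0.7\le\frac12(W^2+7)$. Since $\rho(W^2+7)\le1$, the two middle terms are at most $9/4$ and $1/4$. Thus $\theta(\delta)\le\rho(W^2+13/2)<1$, and Lemma 3.2 applies.

**Part 2.** Put $z=1/(W+\sqrt2)$ and

$$r=(0,R,\dots,R),\qquad d_0=\frac{1+z}2,\qquad d_a=\frac{1-z}{2(K-1)}\quad(a\ne0).$$

The vector $r-\log d$ takes two values, which differ by $W+\log\frac{1+z}{1-z}\ge W+2z$. Hence $4\sigma^2\ge(1-z^2)(W+2z)^2$.

Using $Wz=1-\sqrt2z$ and $z\le1/\sqrt2$, we find

$$(W+2z)^2=W^2+2+(2z-\sqrt2)^2,\qquad 0<z(W+2z)=1-\sqrt2z+2z^2\le1.$$

Therefore $4\sigma^2\ge W^2+1$, and Lemma 3.3 applies. ∎

### B.4 PROOF OF THEOREM 4.4

We first show that the Fisher seminorm is stable along segments. The final step is the stable-Hessian argument of Karimireddy et al. (2018).

Take $\delta,\delta'\in\mathcal C$. Put $h=\delta'-\delta$, $\delta_\tau=\delta+\tau h$, $U(\tau)=\|h\|^2_{\delta_\tau}$ and $\lambda(\tau)=\|h/\delta_\tau\|_\infty$. Apply (8) at the policy $\delta_\tau$, with $u=h/\delta_\tau$, to the family $\sum_ah^2/\delta_\tau$. This gives

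$$U'(\tau)=\langle MI\rangle-\Big\langle\sum_a\delta_\tau u^3\Big\rangle.$$

By Cauchy–Schwarz, (7) and $I\le\lambda^2$, the first term has absolute value at most $\sqrt\rho\,\lambda U$. The second has absolute value at most $\lambda U$. Thus $|U'|\le(1+\sqrt\rho)\lambda U$.

Write $x=\delta'/\delta\in[e^{-D},e^D]$. Then $h/\delta_\tau=(x-1)/(1+\tau(x-1))$, which is increasing in $x$. Consequently

$$\int_0^1\lambda\,d\tau\le\int_0^1\Big(\frac{e^D-1}{1+\tau(e^D-1)}+\frac{1-e^{-D}}{1-\tau(1-e^{-D})}\Big)d\tau=2D.$$

Grönwall's inequality gives $U(0)/\Gamma\le U(\tau)\le\Gamma U(0)$.

Put $m=(1-\theta_0)/(2\Gamma)$, and recall that $1/\eta\ge5\Gamma/2$. Lemma 3.2 and Taylor's formula now yield

$$J'(\delta)[h]-\frac1{2\eta}\|h\|_\delta^2\ \le\ J(\delta')-J(\delta)\ \le\ J'(\delta)[h]-\frac m2\|h\|_\delta^2.\tag{10}$$

Take $\delta=\delta^{(k)}$ and any $\delta'\in\mathcal C$. Since $\eta m\le1$, the policy $\delta+\eta mh$ lies in $\mathcal C$. Using both sides of (10),

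$$
\begin{aligned}
J(\delta^{(k+1)})-J(\delta)&\ge q_k(\delta^{(k+1)})\ge\tfrac12q_k(\delta+\eta mh)\\
&=\frac{\eta m}2\Big(J'(\delta)[h]-\frac m2\|h\|^2_\delta\Big)\ge\frac{\eta m}2\big(J(\delta')-J(\delta)\big).
\end{aligned}
$$

Take the supremum over $\delta'$ and iterate. ∎

### B.5 PROOF OF PROPOSITION 4.5

Take two copies of the relevant counterexample, sharing the state $\partial$, and start at each root with probability $1/2$. Let $\delta_\tau$ equal $d+\tau h$ on one copy and $d-\tau h$ on the other. Then $j(\tau)=J(\delta_\tau)$ is even, and $j''(0)>0$.

Choose $\varepsilon>0$ so small that $j''>0$ on $[-\varepsilon,\varepsilon]$ and these policies are positive and lie in the relevant policy set. Let $\mathcal C=\{\delta_\tau:-\varepsilon/2\le\tau\le\varepsilon\}$.

Since $j'(-\varepsilon/2)<0$, the function $q_k$ formed at $\delta_{-\varepsilon/2}$ is strictly negative at every other point of $\mathcal C$. The iteration therefore stays at $\delta_{-\varepsilon/2}$. This point is suboptimal, because $j(\varepsilon)>j(\varepsilon/2)=j(-\varepsilon/2)$. ∎
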